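\documentclass[12pt,a4paper,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\newcommand{\Eprop}{\mathcal{E}^{\mathrm{prop}}}
\newcommand{\Epc}{\mathcal{E}^{\mathrm{pc}}}
\newcommand{\Ecomp}{\mathcal{E}^{\mathrm{comp}}}

\begin{document}

\title{Calibration and Calibeating with Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long a forecaster needs in order to be calibrated, or to beat a
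reference forecaster for every decision maker, when the number of states is
arbitrary. First, classic calibration and the \emph{complete calibeating} of
Foster and Hart (2026) can be guaranteed with error $\varepsilon$ after
$\exp(\varepsilon^{-2/3+o(1)})$ periods per reference bin. The best previous
bound was $\exp(O(1/\varepsilon))$. Second, the exponent $2/3$ is optimal, and
it remains optimal for the much weaker requirement of \emph{proper calibeating}.
With many states, therefore, serving all decision makers is essentially as hard
as being calibrated, although any one of them can be served in $\varepsilon^{-2}$
periods per bin. Third, we find how the optimal proper-calibeating error depends
on the number of states, up to a factor that is doubly logarithmic in the horizon.
\end{abstract}

\tableofcontents

\section{Introduction}

A forecaster who announces probabilities over a finite set $A$ of states can be
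\emph{calibrated} against every sequence of states (Foster and Vohra 1998). The
forecaster can also \emph{calibeat} a reference forecaster, that is, match the
quadratic score that the reference would get if its forecasts were corrected in
hindsight (Foster and Hart 2023). These guarantees come at very different speeds.
To calibeat, it is enough to forecast the past average of the states in the
current bin of the reference. With $|B|$ bins the error after $t$ periods is at
most $2|B|(\ln t+1)/t$, whatever the number of states. The classic calibrated
procedures work on a grid, and need a number of periods that is exponential
in $|A|$.

Foster and Hart (2026) showed that calibeating depends on the scoring rule, and
studied two robust versions of it. \emph{Proper calibeating} asks for calibeating
under all bounded proper scoring rules at once. \emph{Complete calibeating} asks
for calibration inside each bin of the reference, and implies proper calibeating.
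Their proper-calibeating procedure is a complete one, and so it inherits the grid.
Their Appendix A.4 gives evidence, in a static model, that completeness is hard
to avoid when proper calibeating is deduced from quadratic guarantees. On the
other hand, perturbing the past average gives proper calibeating directly, with
an error that grows with $|A|$ (Chen, Huang, Jordan, and Luo 2026).

A state is often a word, a ranking, or a joint outcome of many events, and then
$|A|$ far exceeds any realistic horizon. So we ask:

\begin{quote}
\emph{How fast can one properly calibeat when the number of states is arbitrary?
Is it any faster than calibeating completely?}
\end{quote}

Both tasks turn out to take $\exp(\varepsilon^{-2/3+o(1)})$ periods per bin.
Write $\tau=t/|B|$ for the number of periods per bin.

\textbf{A faster way to be calibrated.} We construct a procedure whose quadratic
calibration score, computed inside the bins of the reference, is at most
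$\varepsilon^{2}$ in expectation once
\[
\tau\geq(1/\varepsilon)^{O(\varepsilon^{-2/3})},
\]
for every $A$. This is new already with no reference, where it concerns the
original calibration problem of Foster and Vohra. The best previous bound that is
free of $|A|$ is $\exp(O(1/\varepsilon))$ (Fishelson and Mohri 2026), and for
outcomes in a Euclidean ball that bound is optimal (Tang 2026).

Our gain comes from the fact that a probability vector has at most $k$ coordinates
of size $1/k$ or more. We sort the periods online into a tree of depth $k$, so
that the large coordinates have nearly the same average in consecutive blocks.
What remains has norm at most $k^{-1/2}$. Cancellation among the levels of the
tree contributes another factor of $1/k$, and the error is of order $k^{-3/2}$.

\textbf{The exponent is optimal.} No procedure is calibrated in fewer than
$\exp(\Omega(\varepsilon^{-2/3}))$ periods. A number of states of order
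$\varepsilon^{-4/3}$ is enough for this.

\textbf{Proper calibeating is no easier.} When $|B|\leq\sqrt{|A|}$, the optimal
error of proper calibeating is
\[
\min\left\{\frac{|A|^{1/4}}{\sqrt{\tau}},\ \frac{1}{(\ln\tau)^{3/2}}\right\},
\]
up to a constant factor when the first term is the smaller one, and up to a factor
of order $(\ln\ln\tau)^{3/2}$ otherwise. The comparison between the two notions
thus changes at about $|A|=\tau^{2}$. For $\ln^{2}\tau\ll|A|\leq\tau^{2-\eta}$,
with $\eta>0$ fixed, proper calibeating has a polynomially small error and complete
calibeating does not. For $|A|\geq\tau^{2}$ the two errors agree up to the
doubly logarithmic factor.

\textbf{Decision-making under uncertainty.} A forecaster who knows the utility
function of a decision maker needs $\varepsilon^{-2}$ periods per bin to deliver
the decision value of the reference. With many states, not knowing the utility
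function raises this to $\exp(\varepsilon^{-2/3+o(1)})$. At that price one also
gets no regret and subsuming of the reference, for all decision makers.

\subsection{Related Work}

With a constant reference, proper calibeating is U-calibration (Kleinberg, Paes
Leme, Schneider, and Teng 2023), with the scoring rule chosen before the
randomization. That literature bounds each coordinate of the loss vector. The
optimal error is then of order $\sqrt{|A|/\tau}$, already for a single known rule
(Luo, Senapati, and Sharan 2024; Chen et al.\ 2026); see Frongillo, Luo, Mehta, and
Schneider (2026) for rates that adapt to the rule. We follow Foster and Hart
(2026), who bound the loss vector in the Euclidean norm. This is the normalization
that matches the quadratic calibration score, and under it each single rule is
easy for every $A$.

Peng (2025) and Fishelson, Golowich, Mohri, and Schneider (2025) obtained
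calibration in high dimension from a fixed tree of time intervals. Fishelson and
Mohri (2026) improved the bounds by reusing each forecast at all time scales, and
letting it mirror the past. We take this idea from them. Tang (2026) proved that
on the high-dimensional ball the optimal time is $e^{(\pi+o(1))/\varepsilon}$,
and that weights fixed in advance attain it.\footnote{These papers measure
miscalibration by the average distance between forecasts and state averages. This
is at most the square root of the quadratic score. Our upper and lower bounds for
calibration hold for both measures.} Our tree depends on the data. It is an online
version of the sunflower argument of Erd\H{o}s and Rado (1960). Replacing the
Hilbert transform by a shift on a tree goes back to Petermichl (2000). The last
step of our procedure is the forecast hedging of Foster and Hart (2021); see also
Farina and Perdomo (2026).

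Our lower bound for calibration adapts the ``fresh tests'' of Tang (2026), who
credits the method to Zou. The lower bound for proper calibeating uses a chain of
hidden directions with small offsets, as in Nemirovski (1994). Weibel, Gaillard,
Koolen, and Taylor (2026) use a chain for the related problem of learning through
a best-reply oracle.

\subsection{Outline of the paper}

Section \ref{s:setup} gives the definitions and the main theorem. Section
\ref{s:upper} constructs the procedure, and Section \ref{s:cal-lower} shows that
its exponent is optimal. Section \ref{s:proper} treats proper calibeating, and
Section \ref{s:decision} restates the results in terms of utilities. The Appendix
contains two standard arguments.

\section{The Setup}\label{s:setup}

Let $A$ be a finite set of \emph{states}, with $|A|\geq2$, and let $C=\Delta(A)$ be
the set of \emph{forecasts}. States are viewed as unit vectors. The norm
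$\nm{\cdot}$ is Euclidean, so $C$ has diameter $\sqrt2$. Let $B$ be a finite set.
In period $s$ the reference $b_s\in B$ is announced, the forecaster chooses
$c_s\in C$, and then the state $a_s\in A$ is revealed. A \emph{procedure} chooses
$c_s$, possibly at random, given $b_s$ and the past.\footnote{We let a procedure
remember its own past randomizations. By Kuhn's theorem this adds no generality.}

\subsection{Scores}

A \emph{scoring rule} is a measurable map $\LL:C\to\R^{A}$, with expected loss
$L(d,c)=d\cdot\LL(c)$. It is \emph{proper} if its divergence
$D^{L}(d,c)=L(d,c)-L(d,d)$ is nonnegative. It is \emph{$\rho$-bounded} if
$\nm{\LL(c)-\LL(c')}\leq\rho$ for all $c,c'$. Let $\mathcal{L}_1$ be the class of
$1$-bounded proper rules.

For a sequence of bins $\mathbf{i}=(i_s)$, let $\bar a_t(i)$ be the average state
over the periods $s\leq t$ with $i_s=i$. The \emph{Brier} and \emph{refinement}
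scores are
\[
\mathcal{B}^L_t(\bc)=\frac1t\sum_{s\leq t}D^L(a_s,c_s),\qquad
\mathcal{R}^L_t(\mathbf{i})=\frac1t\sum_{s\leq t}D^L(a_s,\bar a_t(i_s)).
\]
By properness,
\begin{equation}\label{eq:regret}
t\left(\mathcal{B}^L_t(\bc)-\mathcal{R}^L_t(\mathbf{i})\right)
=\sum_{s\leq t}a_s\cdot\LL(c_s)-\sum_i\min_{c\in C}\sum_{s\leq t:\,i_s=i}a_s\cdot\LL(c).
\end{equation}
When the bin determines the forecast, the difference
$\mathcal{B}^L_t(\bc)-\mathcal{R}^L_t(\mathbf{i})$ equals the \emph{calibration}
score
\[
\mathcal{K}^L_t(\bc;\mathbf{i})=\frac1t\sum_{s\leq t}D^L(\bar a_t(i_s),c_s).
\]
We omit $L$ for the quadratic rule, where $D(d,c)=\nm{d-c}^2$. The \emph{joint
binning} $\bb\times\bc$ puts period $s$ in the bin $(b_s,c_s)$.

\subsection{Optimal Errors}

The optimal errors of \emph{proper}, \emph{proper complete}, and \emph{complete}
calibeating at horizon $t$ are\footnote{An error of $\varepsilon$ in the third
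line corresponds to ``complete $(\varepsilon,B)$-calibeating'' in Foster and Hart
(2026). In the first two lines it corresponds to their parameter
$\sqrt{\varepsilon}$.}
\begin{align*}
\Eprop_t&=\inf\ \sup_{L\in\mathcal{L}_1}\ \sup_{\ba,\bb}\
\E\left[\mathcal{B}^L_t(\bc)-\mathcal{R}^L_t(\bb)\right],\\
\Epc_t&=\inf\ \sup_{L\in\mathcal{L}_1}\ \sup_{\ba,\bb}\
\E\left[\mathcal{K}^L_t(\bc;\bb\times\bc)\right],\\
\Ecomp_t&=\inf\ \sup_{\ba,\bb}\
\left(\E\left[\mathcal{K}_t(\bc;\bb\times\bc)\right]\right)^{1/2}.
\end{align*}
The infimum is over all procedures, and the expectation is over their
randomizations. For $|B|=1$ the third quantity is the optimal error of classic
calibration.

\begin{proposition}[Foster and Hart 2026]\label{p:order}
$\Eprop_t\leq\Epc_t\leq\Ecomp_t$.
\end{proposition}

\begin{proof}
The right side of (\ref{eq:regret}) can only increase when bins are split, which
gives the first inequality. For $L\in\mathcal{L}_1$ we have
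\begin{equation}\label{eq:div}
D^L(d,c)\leq D^L(d,c)+D^L(c,d)=(c-d)\cdot(\LL(d)-\LL(c))\leq\nm{c-d}.
\end{equation}
The second inequality follows by the concavity of the square root.
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{th:main}
There are absolute constants $\gamma,\Gamma>0$ such that the following hold for all
$A$, $B$, and $t$ with $\tau=t/|B|\geq16$.
\begin{description}
\item[(i)] $\Ecomp_t\leq\Gamma\,(\ln\ln\tau/\ln\tau)^{3/2}$.
\item[(ii)] If $|A|\geq8(\log_2\tau+2)^2$, then $\Ecomp_t\geq\gamma\,(\ln\tau)^{-3/2}$.
\item[(iii)] $\Eprop_t\leq2|A|^{1/4}\tau^{-1/2}$.
\item[(iv)] If $|B|\leq\sqrt{|A|}$, then
$\Eprop_t\geq\gamma\min\{|A|^{1/4}\tau^{-1/2},\,(\ln\tau)^{-3/2}\}$.
\end{description}
\end{theorem}

The substantial parts are (i) and (iv). For $|A|\geq\max\{\tau^2,|B|^2\}$ they give
\[
\boxed{\ \frac{\gamma}{(\ln\tau)^{3/2}}\ \leq\ \Eprop_t\ \leq\ \Epc_t\ \leq\ \Ecomp_t\
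\leq\ \Gamma\left(\frac{\ln\ln\tau}{\ln\tau}\right)^{3/2}\ }
\]
We do not know whether the factor $\ln\ln\tau$ can be removed.

\section{Complete Calibeating with Any Number of States}\label{s:upper}

\begin{theorem}\label{th:upper}
Let $k\geq1$ be an integer, and put $M=400k^6$. For all finite $A$ and $B$ there
is a procedure such that
\[
\E\left[\mathcal{K}_t(\bc;\bb\times\bc)\right]\leq\frac{6}{k^3}
\]
for all $t\geq|B|M^{4k}$ and all sequences $\ba$ and $\bb$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Take the largest $k$ with $(400k^6)^{4k}\leq\tau$. It is at least a constant
multiple of $\ln\tau/\ln\ln\tau$. If there is no such $k$, then $\tau<400^4$, and
the bound $\Ecomp_t\leq\sqrt2$ suffices.
\end{proof}

In period $s$ the procedure first selects a \emph{proxy} $y_s\in C$ for the unknown
state. It then draws a \emph{label} from a lottery that depends on $y_s$, and
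announces the forecast attached to that label. In Sections \ref{sus:blocks} and
\ref{sus:labels} the proxies are an arbitrary sequence, and we build lotteries that
are calibrated to them. In Section \ref{sus:hedge} we select the proxies so that
this carries over to the states.

\subsection{Streams and Blocks}\label{sus:blocks}

A \emph{token} is a pair $(a,i)\in A\times\{1,\ldots,k\}$; it stands for a
probability of $1/k$ on the state $a$. For a set $Y$ of tokens define
$\phi(Y)\in\R^A$ by $\phi(Y)(a)=|\{i:(a,i)\in Y\}|/k$. The tokens of period $s$,
and its \emph{remainder}, are
\[
I_s=\{(a,i):i\leq k\,y_s(a)\},\qquad r_s=y_s-\phi(I_s).
\]
Thus $|I_s|\leq k$. The coordinates of $r_s$ lie in $[0,1/k)$ and sum to at most
$1$, and so
\begin{equation}\label{eq:rem}
\nm{r_s}^2\leq1/k.
\end{equation}

We now define nested partitions of the periods into \emph{blocks} of levels
$0,1,\ldots,k$. Each block has a \emph{core}, which is a set of tokens shared by
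all its periods. There is one block of level $0$ for each $b\in B$. It consists of
the periods with $b_s=b$, and its core is empty.

For $1\leq\ell\leq k$, each block $\nu$ of level $\ell-1$ is divided into
\emph{streams} $(\nu,Y)$ of level $\ell$. Here $Y$ is a set of at most $k$ tokens
that contains the core of $\nu$. The stream has the \emph{quota}
\[
q(\ell,|Y|)=M^{2(2k-\ell-|Y|)}
\]
and the \emph{capacity} $Mq(\ell,|Y|)$. A period $s$ that enters $\nu$ is assigned
to a stream by the following rule.

\begin{quote}
Start with $Y$ equal to the core of $\nu$. If some token in $I_s\setminus Y$ has
already occurred in $q(\ell,|Y|)$ periods of the stream $(\nu,Y)$, add the first
such token (in a fixed order) to $Y$, and repeat. Otherwise, assign $s$ to
$(\nu,Y)$.
\end{quote}

The rule stops because $Y$ grows inside $I_s$. Each stream is cut, in order of
arrival, into blocks of level $\ell$ with core $Y$. A block is \emph{full} when its
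number of periods equals the capacity, and the next period of the stream then opens
a new block. Only the last block of a stream can fail to be full.

The blocks of period $s$ are determined by $(b_1,y_1),\ldots,(b_s,y_s)$. At a given
horizon, let $|\beta|$ be the number of periods in the block $\beta$, and let
$\bar y(\beta)$ and $\bar r(\beta)$ be the averages of $y_s$ and $r_s$ over them.

\begin{lemma}\label{l:blocks}
\begin{description}
\item[(i)] If $\beta$ is a full block with core $Y$, then
$\nm{\bar y(\beta)-\phi(Y)-\bar r(\beta)}\leq M^{-1/2}$.
\item[(ii)] Let $t\geq|B|M^{4k}$, and let $W_\ell$ be the sum of the capacities of
the streams of level $\ell$ that are nonempty at time $t$. Then
$W_\ell\leq2k^2t/M\leq t$.
\end{description}
\end{lemma}

\begin{proof}
(i) The vector in question is the average of $\phi(I_s\setminus Y)$ over $\beta$.
By the assignment rule, a token outside $Y$ occurs at most $q(\ell,|Y|)$ times in
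the whole stream, and hence in at most a fraction $1/M$ of the periods of $\beta$.
A state has $k$ tokens, of weight $1/k$ each. So the coordinates of the vector lie
in $[0,1/M]$. They sum to at most $1$, which gives the bound.

(ii) First consider the nonempty streams $(\nu,Y')$ where $Y'$ is strictly larger
than the core of $\nu$, and $|Y'|=i+1$. For each of them, $Y'=Y\cup\{\omega\}$ for
a token $\omega$ that has occurred $q(\ell,i)$ times in the stream $(\nu,Y)$.
A period belongs to one stream of level $\ell$ and has at most $k$ tokens. There
are thus at most $kt/q(\ell,i)$ such triples $(\nu,Y,\omega)$. Each of these streams
has capacity $Mq(\ell,i+1)=q(\ell,i)/M$. Summing over $i=0,\ldots,k-1$ gives a
total of at most $k^2t/M$.

Each block $\nu$ has at most one other stream, the one that keeps its core. For
$\ell=1$ their capacities sum to at most $|B|M^{4k-1}\leq t/M$. For $\ell>1$ the
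capacity of such a stream is that of $\nu$ divided by $M^2$. The capacities of the
blocks of level $\ell-1$ sum to at most $t+W_{\ell-1}$, which is at most $2t$ by
induction. So these streams contribute at most $2t/M^2\leq t/M$. In both cases
$W_\ell\leq(k^2+1)t/M$.
\end{proof}

\subsection{Labels}\label{sus:labels}

A block of level $k$ is a \emph{leaf}. For a leaf $\lambda$, let $\lambda_\ell$ be
the block of level $\ell$ that contains it. For a block $\beta$, let $\beta^-$ and
$\beta^+$ be the preceding and the following block in its stream, when they exist.

The labels are the leaves, together with one \emph{default label} for each
$b\in B$. Fix $c^0\in C$. The forecast $u_j$ attached to a default label $j$ is
$c^0$. The forecast attached to a leaf $\lambda$ is
\[
u_\lambda=\frac1k\sum_{\ell=1}^k\bar y(\lambda_\ell^-)\in C,
\]
where $c^0$ replaces $\bar y(\lambda^-_\ell)$ if $\lambda_\ell$ is the first block
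in its stream. All the blocks $\lambda_\ell^-$ are full by the time $\lambda$ is
opened, so $u_\lambda$ is known then and never changes.

The lottery of period $s$ is as follows.

\begin{quote}
Draw $\ell$ uniformly from $\{1,\ldots,k\}$, and let $\beta$ be the block of level
$\ell$ that contains $s$. If $\beta^-$ exists, draw a period uniformly from
$\beta^-$ and take its leaf. Otherwise take the default label of $b_s$.
\end{quote}

Let $p_s(j)$ be the probability of the label $j$. Note that a label is used with
only one value of $b_s$. Put
\[
m_j=\sum_{s\leq t}p_s(j),\qquad P_j=\sum_{s\leq t}p_s(j)(y_s-u_j).
\]
Ratios $0/0$ below are taken to be $0$.

\begin{proposition}\label{p:labels}
Let $t\geq|B|M^{4k}$. For all sequences of references and proxies, there are at
most $3t/M$ labels at time $t$, and
\[
\sum_j\frac{\nm{P_j}^2}{m_j}\leq\frac{5t}{k^3}.
\]
\end{proposition}

\begin{proof}
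Each leaf has capacity at least $M$, and these capacities sum to at most
$t+W_k\leq2t$. Since $|B|\leq t/M$, the first claim follows.

\emph{Step 1: Regular leaves.} Call a leaf $\lambda$ \emph{regular} if, for every
$\ell\geq1$, the blocks $\lambda^-_\ell$ and $\lambda^+_\ell$ exist and are full at
time $t$. In each stream at most three blocks lack a full predecessor or a full
successor. Hence at most $3\sum_\ell W_\ell\leq6k^3t/M$ periods lie in leaves that
are not regular.

Let $\lambda$ be regular. It is drawn through level $\ell$ exactly in the periods
of $\lambda^+_\ell$, with probability $|\lambda|/(k|\lambda_\ell|)$ in each. Since
$|\lambda_\ell^+|=|\lambda_\ell|$, we get
\begin{equation}\label{eq:reg}
m_\lambda=|\lambda|,\qquad
\frac{P_\lambda}{m_\lambda}=\frac1k\sum_{\ell=1}^k
\left(\bar y(\lambda^+_\ell)-\bar y(\lambda^-_\ell)\right).
\end{equation}
The weights $m_j$ sum to $t$, so all the other labels have total weight at most
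$6k^3t/M$. As $\nm{P_j}^2/m_j\leq2m_j$, they contribute at most $12k^3t/M$ to the sum.

\emph{Step 2: The cores cancel.} The blocks $\lambda^+_\ell$ and $\lambda^-_\ell$
have the same core. By Lemma \ref{l:blocks}(i), replacing $\bar y$ by $\bar r$ in
(\ref{eq:reg}) changes $P_\lambda/m_\lambda$ by a vector of norm at most $2M^{-1/2}$.

\emph{Step 3: The levels are orthogonal.} Order the full blocks of each stream
cyclically, and let $\beta^\oplus$ and $\beta^\ominus$ be the cyclic successor and
predecessor of a full block $\beta$. Let $\beta_\ell(s)$ be the block of level
$\ell$ that contains $s$. For $s\leq t$ and $\ell\geq1$ put
\[
f_\ell(s)=\bar r(\beta_\ell(s)^\oplus)-\bar r(\beta_\ell(s)^\ominus)
\]
if $\beta_\ell(s)$ is full, and $f_\ell(s)=0$ otherwise.

The function $f_\ell$ is constant on the blocks of level $\ell$. The full blocks of
a stream have equal sizes, so $f_\ell$ sums to zero over each stream of level
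$\ell$, and hence over each block of level $\ell-1$. For $\ell'<\ell$ the function
$f_{\ell'}$ is constant on the latter blocks. Therefore
$\sum_sf_{\ell'}(s)\cdot f_\ell(s)=0$.

If $\nu$ is the block of level $\ell-1$ that contains $\beta$, then
\[
\nm{\bar r(\beta^\oplus)-\bar r(\beta^\ominus)}^2\leq
2\nm{\bar r(\beta^\oplus)-\bar r(\nu)}^2+2\nm{\bar r(\beta^\ominus)-\bar r(\nu)}^2.
\]
Both cyclic shifts permute blocks of equal size. Summing, we obtain
\begin{align*}
\sum_s\nm{f_\ell(s)}^2
&\leq4\sum_s\nm{\bar r(\beta_\ell(s))-\bar r(\beta_{\ell-1}(s))}^2\\
&=4\sum_s\left(\nm{\bar r(\beta_\ell(s))}^2-\nm{\bar r(\beta_{\ell-1}(s))}^2\right),
\end{align*}
where the equality holds because the partitions are nested. The last expression
telescopes in $\ell$. By orthogonality and (\ref{eq:rem}),
\begin{equation}\label{eq:shift}
\sum_s\Big\Vert\frac1k\sum_{\ell=1}^k f_\ell(s)\Big\Vert^2
\leq\frac1{k^2}\cdot\frac{4t}{k}.
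\end{equation}

\emph{Step 4: Conclusion.} If $s$ lies in a regular leaf $\lambda$, then the cyclic
neighbors of its blocks are the true ones. By Step 2, $P_\lambda/m_\lambda$ is
within $2M^{-1/2}$ of $k^{-1}\sum_\ell f_\ell(s)$. Since $m_\lambda=|\lambda|$,
(\ref{eq:shift}) and the triangle inequality give
\[
\frac1t\sum_j\frac{\nm{P_j}^2}{m_j}
\leq\left(\frac{2}{k^{3/2}}+\frac{2}{\sqrt M}\right)^2+\frac{12k^3}{M}
\leq\frac{4.41+0.03}{k^3}.\qedhere
\]
\end{proof}

\subsection{Selecting the Proxies}\label{sus:hedge}

The next lemma is a form of forecast hedging. It requires no continuity.

\begin{lemma}\label{l:hedge}
Let $F:C\to\R^A$ satisfy $\nm{F(y)}\leq\Lambda$ for all $y$, where $\Lambda$ is a
positive integer. Then there is a random $y\in C$ with finitely many values such
that $\E[F(y)\cdot(a-y)]\leq1$ for every $a\in A$.
\end{lemma}

\begin{proof}
Put $\eta=\Lambda^{-2}$ and $N=2\Lambda^2$. Let $y^1=c^0$, and let $y^{i+1}$ be the
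projection of $y^i+\eta F(y^i)$ on $C$. Then
\[
\nm{y^{i+1}-a}^2\leq\nm{y^i-a}^2-2\eta F(y^i)\cdot(a-y^i)+\eta^2\Lambda^2.
\]
Summing shows that the average of $F(y^i)\cdot(a-y^i)$ over $i\leq N$ is at most
$1/(\eta N)+\eta\Lambda^2/2=1$. Draw $y$ uniformly from $y^1,\ldots,y^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $j_s$ be the label drawn in period $s$, so that $c_s=u_{j_s}$. Define
\[
g_{s,j}=\mathbf{1}_{j_s=j}(a_s-u_j)-p_s(j)(y_s-u_j),\qquad
G_{s,j}=\sum_{s'\leq s}g_{s',j}.
\]
We number the labels in order of creation; all these terms vanish until the label
is created. We have $\sum_j\nm{g_{s,j}}\leq2\sqrt2$, and so $\nm{G_{s,j}}\leq3s$.

In period $s$, after seeing $b_s$, let $p(j\,|\,y)$ be the lottery that would result
from the proxy $y$. Draw $y_s$ as in Lemma \ref{l:hedge}, with
\[
F(y)=\sum_jp(j\,|\,y)\,G_{s-1,j}\qquad\text{and}\qquad\Lambda=3s.
\]
Then draw $j_s$ from $p_s=p(\cdot\,|\,y_s)$. This completes the description of the
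procedure.

Given the past and $y_s$, the mean of $g_{s,j}$ is $p_s(j)(a_s-y_s)$. Hence, given
the past, the expected increase of $\sum_j\nm{G_{s,j}}^2$ in period $s$ is at most
$2\E[F(y_s)\cdot(a_s-y_s)]+8\leq10$. Let $n_j$ be the number of periods $s\leq t$
with $j_s=j$. The vector $(n_j-m_j)_j$ is a sum of $t$ martingale differences, each
with second moment at most $1$. Writing $G_j=G_{t,j}$, we therefore have
\begin{equation}\label{eq:noise}
\E\sum_j\nm{G_j}^2\leq10t,\qquad\E\sum_j(n_j-m_j)^2\leq t.
\end{equation}

Put $S_j=\sum_{s\leq t:\,j_s=j}(a_s-u_j)=P_j+G_j$. The label determines both $b_s$
and $c_s$. By the convexity of the squared norm,
\[
t\,\mathcal{K}_t(\bc;\bb\times\bc)\leq\sum_j\nm{S_j}^2/n_j.
\]
When $n_j>0$, the vector $v=S_j/n_j$ has norm at most $\sqrt2$, and so
\begin{align*}
\frac{\nm{S_j}^2}{n_j}=2v\cdot S_j-n_j\nm v^2
&=\left(2v\cdot P_j-m_j\nm v^2\right)+2v\cdot G_j+(m_j-n_j)\nm v^2\\
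&\leq\frac{\nm{P_j}^2}{m_j}+3\nm{G_j}+2|n_j-m_j|.
\end{align*}
Sum over the at most $3t/M$ labels. Proposition \ref{p:labels}, (\ref{eq:noise}),
and the Cauchy--Schwarz inequality yield
\[
\E\left[\mathcal{K}_t(\bc;\bb\times\bc)\right]
\leq\frac5{k^3}+\sqrt{\frac3M}\left(3\sqrt{10}+2\right)
\leq\frac5{k^3}+\frac{20}{\sqrt M}=\frac6{k^3}.\qedhere
\]
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} The procedure uses no grid of $C$ and no fixed
point. Period $s$ takes a number of arithmetic operations that is polynomial in
$s$, $k$, and $|A|$. The proof also applies when $a_s$ and $b_s$ depend on past
forecasts.

\emph{(b)} A single procedure attains Theorem \ref{th:main}(i) at all horizons.
Restart in epochs of length $|B|2^i$, and use in epoch $i$ the largest $k$ with
$M^{4k}\leq2^{i/2}$ (forecast arbitrarily while there is none). Any initial part of
the epoch adds at most $6|B|2^i/k^3+2|B|2^{i/2}$ to $t\,\E[\mathcal{K}_t]$, and
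summing over the epochs gives the bound.

\section{Calibration Cannot Be Much Faster}\label{s:cal-lower}

Both of our lower bounds use the following sets, which are familiar from binary
indexed trees (Fenwick 1994).

\begin{lemma}\label{l:sets}
Let $n\geq1$ and $h=\lfloor\log_2n\rfloor+1$. For $i,j\in\{1,\ldots,n\}$ there are
sets $U_i\subseteq\{1,\ldots,i\}$ and $V_j\subseteq\{j,\ldots,n\}$, each with at
most $h$ elements, such that $U_i\cap V_j\neq\emptyset$ whenever $j\leq i$.
\end{lemma}

\begin{proof}
Let $U_i$ consist of the numbers $\lfloor i/2^e\rfloor2^e$, and $V_j$ of the numbers
$\lceil j/2^e\rceil2^e$, for $0\leq e<h$, keeping only those in $\{1,\ldots,n\}$.
Given $j\leq i$, take the largest $e$ such that $[j,i]$ contains a multiple of $2^e$.
There is only one such multiple, since one of any two consecutive multiples is
divisible by $2^{e+1}$. It therefore belongs to both sets.
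\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Apply Lemma \ref{l:sets} with $n=\lceil\tau\rceil$. Then $|A|\geq8h^2$. Put
$\mu=h^{-3/2}$, and fix a procedure. Divide the horizon into $|B|$ consecutive runs
of length at most $n$, one for each value of $b_s$. The following construction is
carried out independently in each run, whose periods we number $1,2,\ldots$.

Draw $\sigma_1,\ldots,\sigma_n$ independently and uniformly from $A$. In period $i$
let $a_i=\sigma_r$, where $r$ is drawn uniformly from $U_i$. Let $g_j\in\R^A$ be
$h^{-1/2}$ times the indicator of the set $\{\sigma_r:r\in V_j\}$. Then $g_j\geq0$
and $\nm{g_j}\leq1$. For $j\leq i$, the mean of $g_j\cdot a_i$ is at least $\mu$,
given $\sigma$, the past, and $c_i$.

The forecast $c_i$ is independent of $\sigma_i,\ldots,\sigma_n$, and so
$\E[g_i\cdot c_i]\leq\sqrt h/|A|\leq\mu/8$. Call period $i$ \emph{good} if
$g_i\cdot c_i\leq\mu/4$. By Markov's inequality this has probability at least $1/2$.

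For a $(b,c)$-bin let $g=g_j$, where $j$ is the first good period in the bin; let
$g=0$ if there is none. Then
\[
\Big\Vert\sum_{i\in\text{bin}}(a_i-c)\Big\Vert
\geq\sum_{i\in\text{bin}}g\cdot(a_i-c)
\geq\sum_{\text{good }i\in\text{bin}}g\cdot a_i-\frac\mu4\,|\text{bin}|.
\]
Whether $i$ is good is determined by $\sigma$ and $c_i$. If it is good, the index
$j\leq i$ used for its bin is determined by $\sigma$ and $c_1,\ldots,c_i$. So the
sum of the right side over all bins has mean at least $\mu t/2-\mu t/4$. The sum of
the left side is at most $t\sqrt{\mathcal{K}_t(\bc;\bb\times\bc)}$. The states were
drawn without regard to the forecasts, so some fixed sequence has
$\E[\mathcal{K}_t(\bc;\bb\times\bc)]\geq\mu^2/16$.
\end{proof}

\section{Proper Calibeating}\label{s:proper}

Part (iii) of Theorem \ref{th:main} follows by perturbing the past average; see
Appendix \ref{sus:perturb}. Here we prove part (iv).

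The argument of Section \ref{s:cal-lower} does not apply, because it tests each
forecast separately, in hindsight. We now need one proper scoring rule that is
fixed before the forecasts are drawn, and the benchmark may depend only on $b_s$.
We use two decision makers. The first has a ladder of decisions, whose lower rungs
become bad one after another. Higher rungs are slightly more expensive, and so she
climbs too late, unless the forecasts fluctuate on states that have not yet mattered.
The second decision maker is hurt by exactly such fluctuations.

\begin{proposition}\label{p:ladder}
Let $m=\lfloor(|A|-1)/2\rfloor$, and let $n\geq1$ be an integer with
$n+1\leq\sqrt m/200$ and $(2n+1)|B|\leq m/4$. Put $h=\lfloor\log_2n\rfloor+1$,
$N=\lceil\tau/n\rceil$, and
\[
\delta=\min\left\{h^{-3/2},\ \frac1{6\sqrt N}\right\}.
\]
Then $\Eprop_t\geq\delta/640$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}(iv)]
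Suppose first that $m\geq400^2$, and take
$n=\min\{\lceil\tau\rceil,\lfloor\sqrt m/400\rfloor\}$. Since
$|B|\leq\sqrt{|A|}\leq2\sqrt m$, Proposition \ref{p:ladder} applies. We have
$h\leq\log_2\tau+2$. If $n=\lceil\tau\rceil$ then $N=1$. Otherwise
$\sqrt m/800\leq n\leq\tau$, and $N\leq2\tau/n\leq3200\,\tau/\sqrt{|A|}$. In both
cases the bound follows.

If $m<400^2$, it suffices to get an error of order $\tau^{-1/2}$. Toss a fair coin
between two states, and give each bin at least $\lfloor\tau\rfloor$ periods. Consider
the rule that guesses the likelier of the two states, with loss $1/2$ for a wrong
guess and $0$ otherwise. It is in $\mathcal{L}_1$, and every procedure loses $1/4$ per
period in expectation. By Khintchine's inequality, the best guess in hindsight saves
at least a constant multiple of $\sqrt\tau$ in each bin, in expectation.
\end{proof}

\subsection{The States and the Two Decision Makers}

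Name $2m+1$ of the states $0,1^+,1^-,\ldots,m^+,m^-$. For $d\in C$ define
$z(d)\in\R^m$ by $z(d)_p=d(p^+)-d(p^-)$. A \emph{decision} is a pair
$(x_0,x)\in\R\times\R^m$. Its loss is $x_0$ in state $0$, is $\pm x_p$ in state
$p^\pm$, and is $0$ in the remaining state, if there is one. Its expected loss under
$d$ is
\[
x_0\,d(0)+x\cdot z(d),
\]
and its loss vector has squared norm $x_0^2+2\nm x^2$. Given a compact set of
decisions, let $\LL(c)$ be the loss vector of a best reply to $c$. This is a proper
scoring rule, and each minimum in (\ref{eq:regret}) equals the minimum over all the
decisions in the set.

\emph{Hidden vectors.} For each $b\in B$ we draw $2n+1$ vectors in $\R^m$, called
\[
f^b,\qquad e^b_1,\ldots,e^b_n,\qquad g^b_1,\ldots,g^b_n.
\]
Each is a coordinate vector multiplied by a sign. The $(2n+1)|B|$ coordinates are
drawn uniformly without replacement, and the signs are independent and fair. With
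the sets of Lemma \ref{l:sets}, put
\[
u^b_i=\frac1h\sum_{r\in U_i}e^b_r,\qquad v^b_j=\frac1{\sqrt h}\sum_{r\in V_j}e^b_r,
\]
and $u^b_0=v^b_{n+1}=g^b_{n+1}=0$. Then $v^b_j\cdot u^b_i\geq h^{-3/2}\geq\delta$ for
$j\leq i$, and $v^b_j\cdot u^b_i=0$ for $j>i$.

\emph{States.} Divide the horizon into consecutive \emph{phases} $(b,i)$, for
$b\in B$ and $1\leq i\leq n$, in lexicographic order. Each has at most $N$ periods.
In a period $s$ of phase $(b,i)$ let $b_s=b$, draw an independent sign $\xi_s$ with
mean $\delta$, and put
\[
w=f^b+u^b_{i-1}+\xi_sg^b_i.
\]
Note that $\sum_p|w_p|\leq3$. Draw $a_s$ by giving probability $1/4$ to the state
$0$, giving $|w_p|/4$ to $p^+$ or $p^-$ according to the sign of $w_p$, and splitting
the rest equally between $1^+$ and $1^-$. Given the hidden vectors, $a_s$ is
independent of $c_s$, and the expected loss of $(x_0,x)$ is
\begin{equation}\label{eq:loss}
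\tfrac14\left(x_0+x\cdot(f^b+u^b_{i-1}+\delta g^b_i)\right).
\end{equation}

\emph{The first decision maker.} Put $\kappa=\delta/(8(n+1))$. Her decisions are the
\emph{rungs}
\[
x^{b,j}=\left(\kappa j,\ v^b_j+g^b_j-\delta f^b\right),\qquad b\in B,\quad1\leq j\leq n+1.
\]
She breaks ties in favor of the smallest $j$, and then by a fixed order on $B$.

\emph{The second decision maker.} His decisions are $(0,0)$ and all pairs
$(\delta,x)$, where $x$ is a unit vector supported on the coordinates that no hidden
vector uses. Let $z''(c)$ be the restriction of $z(c)$ to these coordinates. Breaking
ties in favor of $(0,0)$, he \emph{acts}, that is, takes another decision, exactly
when $\nm{z''(c)}>\delta c(0)$.

All these loss vectors have norm at most $5/2$, so both rules are $5$-bounded.

\subsection{One of the Two Is Hurt}

\begin{proof}[Proof of Proposition \ref{p:ladder}]
Fix a procedure. We show that for one of the two random rules the mean of
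$\mathcal{B}^L_t(\bc)-\mathcal{R}^L_t(\bb)$ is at least $\delta/128$. The rule and the
states are drawn without regard to the forecasts, so the same then holds for some
fixed rule and sequence. Dividing the rule by $5$ gives the result.

\emph{Step 1: The second decision maker.} By (\ref{eq:loss}) his expected loss is
$\delta/4$ whenever he acts, whereas $(0,0)$ always loses $0$. If the average over
$s$ of the probability that he acts is at least $1/32$, we are done. So assume that
it is less than $1/32$.

\emph{Step 2: Small fluctuations.} Fix a period $s$ in phase $(b,i)$, and write
$c=c_s$ and $z=z(c)$. Call a hidden vector \emph{exposed} if it belongs to an earlier
value of $b$, or is one of $f^b,e^b_1,\ldots,e^b_{i-1},g^b_1,\ldots,g^b_i$. Let
$\mathcal{F}$ be generated by the exposed vectors and $c$. The states before period
$s$ depend on the hidden vectors only through the exposed ones. So, given
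$\mathcal{F}$, the other vectors have independent fair signs, and are placed uniformly
among the $m'\geq3m/4$ remaining coordinates.

Let $z'$ be the restriction of $z$ to these $m'$ coordinates. The unexposed vectors
occupy at most a third of them, and so
\[
\E\left[\nm{z'}^2-\nm{z''(c)}^2\,\middle|\,\mathcal{F}\right]\leq\nm{z'}^2/3.
\]
By Markov's inequality, $\nm{z''(c)}\geq\nm{z'}/2$ with conditional probability at
least $5/9$. Therefore
\begin{equation}\label{eq:e1}
\PP\left[\nm{z'}>2\delta c(0)\right]\leq2\,\PP[\text{the second decision maker acts}].
\end{equation}

\emph{Step 3: Climbing.} Say that the first decision maker \emph{climbs} in period
$s$ if she chooses $x^{b,j}$ with $j>i$. Put $w_j=v^b_j+g^b_j-v^b_i$. Under the
forecast $c$, the expected loss of $x^{b,j}$ minus that of $x^{b,i}$ is
\[
\kappa(j-i)c(0)+w_j\cdot z-g^b_i\cdot z.
\]
She climbs only if this is negative for some $j>i$. This requires either
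$g^b_i\cdot z>0$, or $w_j\cdot z<-\kappa(j-i)c(0)$ for some $j>i$.

The vector $w_j$ is a combination of unexposed vectors with fixed coefficients, and
$\nm{w_j}^2\leq3$ because $v^b_j\cdot v^b_i\geq0$. Since the signs are independent,
\[
\E[(w_j\cdot z)^2\,|\,\mathcal{F}]=\nm{w_j}^2\nm{z'}^2/m'\leq4\nm{z'}^2/m.
\]
On the event $\nm{z'}\leq2\delta c(0)$, Chebyshev's inequality thus gives
\begin{equation}\label{eq:e2}
\PP\left[\exists j>i:\ w_j\cdot z<-\kappa(j-i)c(0)\,\middle|\,\mathcal{F}\right]
\leq\sum_{r\geq1}\frac{16\delta^2}{m\kappa^2r^2}\leq\frac{2048(n+1)^2}{m}\leq\frac1{16}.
\end{equation}
(If $c(0)=0$ on this event, then $z'=0$ and the probability is $0$.)

Next, condition on the coordinate of $g^b_i$ and on all the other hidden vectors.
The sign $\sigma$ of $g^b_i$ affects the past only through the products
$\sigma\xi_{s'}$ of the current phase. These are at most $N$ independent signs with
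mean $\sigma\delta$. For one of them, the Kullback--Leibler divergence between the
cases $\sigma=1$ and $\sigma=-1$ is $\delta\ln\frac{1+\delta}{1-\delta}\leq4\delta^2$.
By Pinsker's inequality, the two laws of $c$ are within total variation distance
$\sqrt{2N\delta^2}\leq1/4$. Hence
\begin{equation}\label{eq:e3}
\PP[g^b_i\cdot z>0]\leq5/8.
\end{equation}
By (\ref{eq:e1})--(\ref{eq:e3}) and Step 1, the average over $s$ of the probability
of climbing is at most $1/16+1/16+5/8=3/4$.

\emph{Step 4: The first decision maker.} By (\ref{eq:loss}), four times the expected
loss of a rung in phase $(b,i)$ is
\[
\begin{array}{ll}
\kappa j\geq0 & \text{for }x^{b',j}\text{ with }b'\neq b,\\[2pt]
\kappa j+v^b_j\cdot u^b_{i-1}-\delta\geq0\quad & \text{for }x^{b,j}\text{ with }j<i,\\[2pt]
\kappa i+\delta-\delta\geq0 & \text{for }x^{b,i},\\[2pt]
\kappa j-\delta\geq-\delta & \text{for }x^{b,j}\text{ with }j>i.
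\end{array}
\]
Her expected loss per period is therefore at least $-3\delta/16$. Using the top rung
$x^{b,n+1}$ throughout the bin $b$ has expected loss $-7\delta/32$ per period. By
(\ref{eq:regret}), the mean of $\mathcal{B}^L_t(\bc)-\mathcal{R}^L_t(\bb)$ is at least
$\delta/32$.
\end{proof}

\section{Decision-Making Under Uncertainty}\label{s:decision}

Consider a decision maker with utility $u(a,x)$ who takes a best reply $x^*(c_s)$ to
each forecast. Call $u$ \emph{normalized} if the proper rule
$\LL(c)=-u(\cdot,x^*(c))$ is $1$-bounded. Let $U_t(\bc)$ be her average utility, and
let $V^u_t(\mathbf{i})$ be the highest average utility that is attainable in hindsight
by decisions that depend only on $i_s$. By (\ref{eq:regret}),
\[
V^u_t(\mathbf{i})-U_t(\bc)=\mathcal{B}^L_t(\bc)-\mathcal{R}^L_t(\mathbf{i}).
\]
So proper calibeating bounds her \emph{shortfall} $V^u_t(\bb)-U_t(\bc)$. Proper
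complete calibeating bounds her \emph{joint regret}
\[
V^u_t(\bb\times\bc)-U_t(\bc)=\left[V^u_t(\bc)-U_t(\bc)\right]
+\left[V^u_t(\bb\times\bc)-V^u_t(\bc)\right].
\]
The two brackets are nonnegative. In the terms of Foster and Hart (2026), the first
is her regret, and the second vanishes when $\bc$ subsumes $\bb$.

\begin{corollary}\label{c:time}
There are absolute constants $\gamma',\Gamma',\varepsilon_0>0$ such that the following
hold for all $0<\varepsilon\leq\varepsilon_0$ and all $B$.
\begin{description}
\item[(i)] For every $A$ there is a procedure that guarantees an expected joint regret
of at most $\varepsilon$ to every normalized decision maker, at all horizons with
$\tau\geq\exp(\Gamma'\varepsilon^{-2/3}\ln(1/\varepsilon))$.
\item[(ii)] If $16\leq\tau\leq\exp(\gamma'\varepsilon^{-2/3})$ and
$|A|\geq\max\{\tau^2,|B|^2\}$, then under every procedure some normalized decision
maker has an expected shortfall above $\varepsilon$ on some sequences $\ba,\bb$.
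\item[(iii)] For every $A$, every normalized decision maker, and every horizon with
$\tau>\varepsilon^{-2}$, there is a procedure that guarantees her an expected
shortfall of at most $\varepsilon$.
\end{description}
\end{corollary}

\begin{proof}
For (i), use Theorem \ref{th:upper} with $k=\lceil2\varepsilon^{-2/3}\rceil$, together
with (\ref{eq:div}). Part (ii) follows from Theorem \ref{th:main}(iv). Part (iii) is
proved in Appendix \ref{sus:known}.
\end{proof}

\noindent\textbf{Remark.} Part (i) also covers normalized utilities to which an
arbitrary state-independent cost of the decision is added, provided that the vectors
$u(\cdot,x)$, before costs, are within distance $1$ of one another. Indeed, adding a
multiple of $(1,\ldots,1)$ to $\LL(d)-\LL(c)$ does not affect (\ref{eq:div}).

\appendix

\section{Appendix}

\subsection{The Perturbed Average}\label{sus:perturb}

The argument is that of Hannan (1957) and Kalai and Vempala (2005). The fourth root
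of the dimension appears in the same way in Abernethy, Lee, Sinha, and Tewari (2014).

\begin{proof}[Proof of Theorem \ref{th:main}(iii)]
For $y\in\R^A_+$ let $\LL(y)$ be the loss vector of the forecast that is proportional
to $y$, or of $c^0$ if $y=0$. Put $H(y)=y\cdot\LL(y)=\min_cy\cdot\LL(c)$. Let
$q=\lceil\sqrt\tau/|A|^{1/4}\rceil$, and let $Z$ be uniform on $\{0,\ldots,q-1\}^A$.

Consider one bin, with states $a_1,\ldots,a_n$ and partial sums $N_i$. In its $i$th
period the forecast is proportional to $N_{i-1}+Z$. The laws of $Z$ and $Z+a_i$ are at
total variation distance $1/q$, and $a_i\cdot\LL(\cdot)$ varies by at most $1$. Hence
\[
\E[a_i\cdot\LL(N_{i-1}+Z)]-\frac1q\leq\E[a_i\cdot\LL(N_i+Z)]
\leq\E[H(N_i+Z)-H(N_{i-1}+Z)].
\]
The right side telescopes, and
\[
H(N_n+Z)-H(Z)\leq H(N_n)+Z\cdot(\LL(N_n)-\LL(Z))\leq H(N_n)+(q-1)\sqrt{|A|}.
\]
Summing over the bins and using (\ref{eq:regret}) bounds the error by
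$1/q+(q-1)\sqrt{|A|}/\tau\leq2|A|^{1/4}\tau^{-1/2}$.
\end{proof}

\subsection{A Known Scoring Rule}\label{sus:known}

\begin{proof}[Proof of Corollary \ref{c:time}(iii)]
The closed convex hull $X$ of the vectors $\LL(c)$ has diameter at most $1$. In each
bin keep a point $x\in X$, and after the state $a$ replace it by the projection of
$x-\eta a$ on $X$, where $\eta=\tau^{-1/2}$ (Zinkevich 2003). Let $x_s$ be the point
used in period $s$. The computation of Lemma \ref{l:hedge} gives
\[
\sum_{s\leq t}a_s\cdot x_s-\sum_b\min_{x\in X}\sum_{s\leq t:\,b_s=b}a_s\cdot x
\leq\frac{|B|}{2\eta}+\frac{\eta t}2=\frac t{\sqrt\tau}.
\]
Draw $c_s$ so that $\E[\LL(c_s)]$ is within $\varepsilon-\tau^{-1/2}$ of $x_s$, and
apply (\ref{eq:regret}).
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin1.8em\itemindent-1.8em\itemsep0pt}

\item Abernethy, J., C. Lee, A. Sinha, and A. Tewari (2014), ``Online Linear
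Optimization via Smoothing,'' \emph{Conference on Learning Theory}.

\item Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), ``Calibeating Made
Simple,'' arXiv:2603.22167.

\item Erd\H{o}s, P. and R. Rado (1960), ``Intersection Theorems for Systems of Sets,''
\emph{Journal of the London Mathematical Society} 35, 85--90.

\item Farina, G. and J. C. Perdomo (2026), ``An Efficient Black-Box Reduction from
Online Learning to Multicalibration, and a New Route to $\Phi$-Regret Minimization,''
arXiv:2604.19592.

\item Fenwick, P. M. (1994), ``A New Data Structure for Cumulative Frequency Tables,''
\emph{Software: Practice and Experience} 24, 327--336.

\item Fishelson, M., N. Golowich, M. Mohri, and J. Schneider (2025),
``High-Dimensional Calibration from Swap Regret,'' arXiv:2505.21460.

\item Fishelson, M. and M. Mohri (2026), ``High-Dimensional Online Calibration from
Harmonic Weights,'' arXiv:2610.07740.

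\item Foster, D. P. and S. Hart (2021), ``Forecast Hedging and Calibration,''
\emph{Journal of Political Economy} 129, 3447--3490.

\item Foster, D. P. and S. Hart (2023), ``\,`Calibeating': Beating Forecasters at Their
Own Game,'' \emph{Theoretical Economics} 18, 1441--1474.

\item Foster, D. P. and S. Hart (2026), ``Proper Calibeating,'' arXiv:2605.26703.

\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.

\item Frongillo, R., H. Luo, N. A. Mehta, and J. Schneider (2026), ``Near-Optimal
Regret in U-Calibration for Every Proper Loss,'' arXiv:2612.25866.

\item Hannan, J. (1957), ``Approximation to Bayes Risk in Repeated Play,''
\emph{Contributions to the Theory of Games} III, 97--139.

\item Kalai, A. and S. Vempala (2005), ``Efficient Algorithms for Online Decision
Problems,'' \emph{Journal of Computer and System Sciences} 71, 291--307.

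\item Kleinberg, R., R. Paes Leme, J. Schneider, and Y. Teng (2023), ``U-Calibration:
Forecasting for an Unknown Agent,'' \emph{Conference on Learning Theory}.

\item Luo, H., S. Senapati, and V. Sharan (2024), ``Optimal Multiclass U-Calibration
Error and Beyond,'' \emph{Advances in Neural Information Processing Systems}.

\item Nemirovski, A. (1994), ``On Parallel Complexity of Nonsmooth Convex
Optimization,'' \emph{Journal of Complexity} 10, 451--463.

\item Peng, B. (2025), ``High Dimensional Online Calibration in Polynomial Time,''
arXiv:2504.09096.

\item Petermichl, S. (2000), ``Dyadic Shifts and a Logarithmic Estimate for Hankel
Operators with Matrix Symbol,'' \emph{Comptes Rendus de l'Acad\'emie des Sciences,
S\'erie I} 330, 455--460.

\item Tang, J. (2026), ``Sharp Bounds for High-Dimensional Online Calibration,''
arXiv:2612.46695.

\item Weibel, J., P. Gaillard, W. Koolen, and A. Taylor (2026), ``An
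$\Omega(T^{3/4})$ Lower Bound for Projection-Free Online Learning with Linear
Minimization Oracles,'' arXiv:2610.37845.

\item Zinkevich, M. (2003), ``Online Convex Programming and Generalized Infinitesimal
Gradient Ascent,'' \emph{International Conference on Machine Learning}.

\end{list}

\end{document}
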